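# Highest breakdown points of M-estimators in polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed design, the breakdown point of a robust M-estimator satisfying the conditions of Mizera and Müller (1999) is governed by the design and by the variation exponent $r$ of the score function. We ask how much the choice of the design can achieve when the response is a polynomial of degree $m$ in $k$ factors. For $0<r\le 1$, the highest breakdown point, in the limit of many observations, lies between $\frac14(1+7rm/k)^{-k}$ and $3(1+rm/(20k))^{-k}$. It approaches $1/2$ if and only if $rm\to0$. For the $L_1$ estimator and one factor it equals $1/(m+3)$ for odd $m$ and $1/(m+2)$ for even $m$, and optimal designs are given explicitly. If the number of factors tends to infinity first, it is $\exp\{-(1+o(1))rm\}$ as $rm\to\infty$. The upper bound in several factors comes from an inequality valid in every linear model of full rank.

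*AMS subject classification:* Primary 62F35, 62K05; secondary 62J05, 41A17.

*Key words and phrases:* Breakdown point, $L_1$ estimator, M-estimator, Optimal design, Polynomial regression, Regular variation.

## 1 Introduction

Consider the *polynomial regression model*

$$y_n=P(t_n)+\varepsilon_n,\qquad n=1,\dots,N,$$

where the *design* $T=(t_1,\dots,t_N)$ consists of points of $\mathbb R^k$ chosen by the experimenter. The unknown $P$ belongs to the space $\mathcal P_m$ of polynomials of total degree at most $m$, of dimension $p=\binom{m+k}{k}$. Let $X_m(T)$ be the $N\times p$ matrix of the values of the monomials. An *M-estimator* minimizes $\sum_n\varphi(y_n-P(t_n))$. Its *breakdown point* $\varepsilon^*$ is the least fraction of responses whose replacement can make the estimate arbitrarily large, the design being kept fixed.

For a matrix $X$ with rows $x_n^T$ and for $r>0$, put

$$\mathcal M(X,r)=\min\Big\{\operatorname{card}E:\ \sum_{n\in E}|x_n^T\beta|^r\ge\sum_{n\notin E}|x_n^T\beta|^r\ \text{ for some }\beta\ne0\Big\}.$$

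Suppose that $\varphi$ is absolutely continuous, even, nonnegative, nondecreasing on $[0,\infty)$, unbounded, subadditive up to an additive constant, and regularly varying with exponent $r\in(0,1]$. Mizera and Müller (1999) proved that then

$$\mathcal M(X,r)\le N\varepsilon^*\le\mathcal M(X,r)+1, \tag{1}$$

with equality on the left for the $L_1$ estimator. They also proved that

$$\mathcal M(X,q)\le\mathcal M(X,r)\qquad\text{for } q\ge r. \tag{2}$$

Slowly varying score functions ($r=0$) reach a breakdown point of about $1/2$ at any large design in general position.

For $r>0$ their results leave a wide gap. In polynomial regression, a design with $p$ equally replicated support points gives about $1/(2p)$ for every $r$. Their upper bound for $r=1$, which goes back to Ellis and Morgenthaler (1992), is about $1/4$ for every degree. How high can the breakdown point be made, and how does the answer depend on the exponent?

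In models without structure, the number of parameters is no obstacle. Gaussian regressors give the $L_1$ estimator a breakdown point of about $0.239$ for any $p$ and large $N$ (Schneider, 1975, in the language of polytopes; Dwork, McSherry and Talwar, 2007). This value is asymptotically optimal (Malykhin and Ryutin, 2013), and Wang, Xu and Tang (2010) computed its Gaussian analogue for $r<1$.

For polynomials, the closest work known to us concerns prescribed designs. Benyamini, Kroó and Pinkus (2012) estimated the continuous analogue of $\mathcal M(X,1)/N$ for many function spaces with a given measure. Nakatsukasa and Townsend (2021) showed that a weighted $L_1$ fit at Chebyshev points corrects a fraction of about $1/(6(m+1))$ of the observations in one variable. Such results do not exclude that an irregular design, with clusters on many scales, does far better. We show that the order $1/p$ cannot be improved for the $L_1$ estimator when $k$ is fixed, and we determine how smaller exponents change this.

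Section 2 states the main result, and Section 3 discusses its ingredients. Section 4 gives sharp results in the two extreme cases of one factor and of many factors. Section 5 draws consequences for planning experiments. All proofs are in Section 6.

## 2 The main result

Throughout, $k,m\ge1$, $0<r\le1$ and $\lambda=rm$. In view of (1), the *highest breakdown point* is

$$b(k,m,r)=\limsup_{N\to\infty}\frac1N\max_{T}\mathcal M(X_m(T),r).$$

All lower bounds below hold with $\liminf$ as well. Since $\mathcal P_m$ is affinely invariant, nothing changes if the design is confined to a region with nonempty interior.

The key to the upper bound is an inequality for general linear models.

**Proposition 1.** *Let $X\in\mathbb R^{N\times p}$ have rank $p$. Let $D$ be the dimension of the space spanned by the coordinatewise products of two columns of $X$, squares included. Then*

$$\mathcal M(X,4)\le\frac{2ND}{p^2}.$$

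**Theorem 1.** *For all $k,m\ge1$ and $r\in(0,1]$,*

$$\frac14\Big(1+\frac{7\lambda}{k}\Big)^{-k}\le b(k,m,r)\le3\Big(1+\frac{\lambda}{20k}\Big)^{-k}. \tag{3}$$

*The upper bound in (3) holds for $\mathcal M(X_m(T),r)/N$ at every design of every size. Moreover,*

$$\exp\big\{-\big(\sqrt\lambda+\sqrt{\log2}\,\big)^2\big\}\le b(k,m,r)\le\frac12-\frac{1-3^{-\lambda}}8. \tag{4}$$

Thus the exponent acts as a discount on the degree. Along any sequence of triples $(k,m,r)$, we have $b\to1/2$ if and only if $rm\to0$, and $b\to0$ if and only if $rm\to\infty$. For fixed $k$, the order of $b$ is $(1+rm)^{-k}$, uniformly in $m$ and $r$. The constants 7 and 20 are not claimed to be optimal.

## 3 Discussion of the bounds

For generic regressors and large $N$, we have $D=p(p+1)/2$, and Proposition 1 says nothing. For polynomials in $k$ variables, $D\le2^kp$, so the bound is of order $N/p$. What limits the breakdown point is that products of polynomials span a small space. The exponent 4 lies outside the range of (1), but it is linked to smaller exponents by the identity $|Q^s|^r=|Q|^{sr}$. The proof of Proposition 1 combines the change of density of Lewis (1978) with the trace inequality behind the bound of Welch (1974).

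Two designs suffice for the lower bounds.

**Proposition 2.** *Let $t_1,t_2,\dots$ be independent with distribution $\xi$, and let $T_N=(t_1,\dots,t_N)$. Almost surely, $\liminf_N\mathcal M(X_m(T_N),r)/N$ is at least*

*(a) $\exp\{-(\sqrt\lambda+\sqrt{\log2})^2\}$, if $\xi$ is standard normal;*

*(b) $\{e(1+\lambda/k)\}^{-k}$, if $\xi$ is the distribution of the first $k$ coordinates of a uniform point on the unit sphere of $\mathbb R^{k+1}$.*

Both parts follow from comparisons of moments, as do the lower bounds of Benyamini, Kroó and Pinkus (2012). Such comparisons are a well-developed subject; see Máté and Nevai (1980) for one variable and Carbery and Wright (2001) for the Gaussian case. They serve here only as tools. We include short proofs because we need explicit constants for exponents below 1.

## 4 Special cases: $k=1$ and $k\to\infty$

For one factor and $r=1$, the optimum is determined exactly.

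**Theorem 2.** *Let $k=1$. Put $L=m+3$ for odd $m$ and $L=m+2$ for even $m$. Then, for every $N$,*

$$\lfloor N/L\rfloor\le\max_T\mathcal M(X_m(T),1)\le\lceil N/L\rceil .$$

*In particular, $b(1,m,1)=1/L$. For $M\ge1$, the following designs satisfy $\mathcal M(X_m(T),1)\ge M$, and continue to do so if further replicates are added.*

*(a) For any $m$: the points $\cos(i\pi/(m+1))$, $i=0,\dots,m+1$, with $\lfloor3M/2\rfloor$ observations at each of $\pm1$ and $M$ at each other point.*

*(b) For even $m$: the points $a_j$ and $a_j+\delta\prod_{l\ne j}(a_j-a_l)^{-2}$, with $M$ observations at each. Here $a_1,\dots,a_{m/2+1}$ are any distinct numbers and $\delta>0$ is sufficiently small.*

The case $m=1$ is the bound $1/4$ of Ellis and Morgenthaler. The theorem shows that a quadratic term can be added without loss, whereas a cubic term lowers the optimum to $1/6$.

The upper bound uses canonical points, a classical device of $L_1$ approximation (Pinkus, 1989). The idea of replicating $p+1$ vectors with a balanced linear relation is familiar from the work of McMullen and Shephard (1968) on centrally symmetric polytopes. The point here is that the two bounds can be made to meet within polynomial regression.

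For $r<1$ we do not know the exact value, but we have the following.

**Corollary 1.** *For $r\in(0,1]$,*

$$\frac1{e(1+\lambda)}\le b(1,m,r)\le\frac2{2+\lambda}.$$

Omitting a factor gives a submodel, so $b(k,m,r)$ is nonincreasing in $k$. Denote its limit by $b(\infty,m,r)$.

**Theorem 3.** *As $\lambda=rm\to\infty$, uniformly in $r\in(0,1]$,*

$$b(\infty,m,r)=\exp\{-(1+o(1))\lambda\}.$$

By Proposition 2(a), Gaussian designs attain this exponential rate. For $m=r=1$, the asymptotic optimality of Gaussian variables is the theorem of Malykhin and Ryutin (2013) mentioned above.

## 5 Applications

Take cubic regression with $N=120$. The D-optimal design has 30 observations at each of four points, and the $L_1$ estimator breaks down with 15 outliers. With $30,20,20,20,30$ observations at $-1,-1/\sqrt2,0,1/\sqrt2,1$, it takes 20 outliers. By Theorem 2 no design does better, while the earlier bound allowed 30.

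For even $m$, the design in Theorem 2(b) has nearly coincident points and is poorly conditioned. Design (a) avoids this and loses asymptotically only the factor $(m+2)/(m+3)$.

One may also attach positive weights to the absolute residuals, which amounts to rescaling the rows of $X$. This gains very little over the best unweighted design.

**Proposition 3.** *Let $k=1$. The maximum of $\mathcal M(WX_m(T),1)$ over all designs of size $N$ and all positive diagonal matrices $W$ lies between $\lfloor N/(m+2)\rfloor$ and $\lceil N/(m+2)\rceil$.*

For response surfaces, designs with minimal support are optimal up to a factor that does not depend on the degree.

**Proposition 4.** *For all $k$ and $m$,*

$$\frac1{2p}\le b(k,m,1)\le\frac{2\cdot8^k}{p}.$$

Consequently, no design protects the $L_1$ or Huber estimator against a fixed fraction of outliers as the degree grows. By Theorem 1, the protection has to come from the score function: an exponent $r=O(1/m)$ is necessary, and with a suitable design it is sufficient, for any number of factors.

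## 6 Proofs

We call $E$ *dominant* for nonnegative numbers $f_1,\dots,f_N$ if $\sum_{n\in E}f_n\ge\frac12\sum_nf_n$. If $X$ is not of full column rank, then $\mathcal M(X,r)=0$ and all upper bounds are trivial.

We shall use the following remark twice. Let $f(u)=f_n$ on $(n-1,n]$. If a subset of $[0,N]$ of measure $\ell$ carries at least half of $\int f$, then the indices of the $\lceil\ell\rceil$ largest $f_n$ form a dominant set.

The first lemma is due to Lewis (1978).

**Lemma 1.** *Let $x_1,\dots,x_N$ span $\mathbb R^p$ and let $q>0$. There is an invertible $A$ such that $\nu_n=\|Ax_n\|^q$ and $u_n=Ax_n/\|Ax_n\|$ (with $u_n=0$ if $x_n=0$) satisfy*

$$\sum_n\nu_n=1,\qquad\sum_n\nu_nu_nu_n^T=\frac1pI. \tag{5}$$

*Proof.* Maximize $\det A$ over the compact set where $\sum_n\|Ax_n\|^q\le1$. The maximizer is invertible and $\sum\nu_n=1$. Along $(I+\delta H)A$, the derivatives of $\log\det$ and of the constraint at $\delta=0$ are $\operatorname{tr}H$ and $q\sum\nu_nu_n^THu_n$. By the Lagrange rule, $\sum\nu_nu_nu_n^T$ is a multiple of $I$. Its trace is 1. □

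**Proof of Proposition 1.** Apply Lemma 1 with $q=4$. Put

$$\tau_{ij}=u_i^Tu_j,\qquad a_i=\sum_j\nu_j\tau_{ij}^4,\qquad g_i=\sum_j\tau_{ij}^2.$$

By (5), $\sum_i\nu_ig_i\le N/p$. The matrix $B=\sum_j\nu_j(u_j\otimes u_j)(u_j\otimes u_j)^T$ is positive semidefinite with trace 1. Its rank is the dimension of the span of the vectors $x_j\otimes x_j$, which is $D$. Therefore

$$\sum_i\nu_ia_i=\operatorname{tr}B^2\ge1/D.$$

Hence there is an $i$ with $\nu_i>0$ and $g_i\le(ND/p)a_i$. Note that $a_i\ge\nu_i>0$.

Let $\beta=A^Tu_i\neq0$, so that $|x_j^T\beta|^4=\nu_j\tau_{ij}^4$. Let $E=\{j:\tau_{ij}^2>pa_i/2\}$. By (5),

$$\sum_{j\notin E}\nu_j\tau_{ij}^4\le\frac{pa_i}2\sum_j\nu_j\tau_{ij}^2=\frac{a_i}2,$$

so $E$ is dominant. Finally, $\operatorname{card}E\le2g_i/(pa_i)\le2ND/p^2$. □

Three lemmas prepare the proof of Proposition 2. Write $\|P\|_q=(\int|P|^qd\xi)^{1/q}$, and let $\|P\|_\infty$ be the supremum of $|P|$ on the support of $\xi$.

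**Lemma 2.** *Let $\xi$ have all moments and let $r<q\le\infty$. Suppose that $0<\|P\|_q^r\le C\|P\|_r^r$ for all nonzero $P\in\mathcal P_m$. Then, for independent design points drawn from $\xi$, almost surely*

$$\liminf_N\frac{\mathcal M(X_m(T_N),r)}N\ge(2C)^{-1/(1-r/q)}.$$

*Proof.* Let $\|P\|_{q,N}$ denote the empirical version of $\|P\|_q$. By the uniform law of large numbers, $\|P\|_{r,N}\to\|P\|_r$ uniformly over the coefficient vectors of length 1. The same holds for finite $q$, while $\|P\|_{\infty,N}\le\|P\|_\infty$. If $E$ is dominant for $|P(t_n)|^r$, Hölder's inequality gives

$$\tfrac12\|P\|_{r,N}^r\le(\operatorname{card}E/N)^{1-r/q}\|P\|_{q,N}^r .$$

The assertion follows. □

For $0\le\rho<1$, let $K_\rho(\theta)=(1-\rho^2)|1-\rho e^{i\theta}|^{-2}$, and let $d\omega_\rho=K_\rho\,d\theta/(2\pi)$ on $[0,2\pi)$. Poisson's formula gives

$$\int\log|1-ze^{i\theta}|\,d\omega_\rho=\log|1-z\rho|\qquad(|z|\le1). \tag{6}$$

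The next lemma is a form of an inequality of Rivlin (1960).

**Lemma 3.** *If $U$ is a trigonometric polynomial of degree at most $m$ and $U(0)\ne0$, then*

$$\log|U(0)|\le2m\log\frac2{1+\rho}+\int\log|U|\,d\omega_\rho .$$

*Proof.* Reflecting zeros in the unit circle, we can write $|U(\theta)|=c\prod_{j=1}^{2m}|1-z_je^{i\theta}|$ with $|z_j|\le1$. The map $z\mapsto(1-z)/(1-\rho z)$ takes the unit disc onto the disc with diameter $[0,2/(1+\rho)]$. Thus $|1-z_j|\le\frac2{1+\rho}|1-\rho z_j|$, and (6) applies. □

**Lemma 4.** *Let $P\in\mathcal P_m$. For the distribution in Proposition 2(a) and $r<q<\infty$,*

$$\|P\|_q\le(q/r)^m\|P\|_r.$$

*For the distribution in Proposition 2(b),*

$$\|P\|_\infty^r\le\tfrac12\{e(1+\lambda/k)\}^k\|P\|_r^r.$$

*Proof. Normal distribution.* Let $P\ne0$, $q>0$ and $f=|P|^q/\|P\|_q^q$. Let $Y$ have distribution $f\,d\xi$, and let $G$ be an independent standard normal vector. Put $Y_\theta=Y\cos\theta+G\sin\theta$. Write $H(\cdot)$ for the Kullback–Leibler divergence from $\xi$, so that $H(Y)=\mathbb E\log f(Y)$.

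The function $\theta\mapsto P(Y_\theta)$ is a trigonometric polynomial of degree at most $m$. Lemma 3 therefore gives

$$H(Y)\le2qm\log\frac2{1+\rho}+\int\mathbb E\log f(Y_\theta)\,d\omega_\rho .$$

The interchange of integrals is allowed because $\log f\le f$ and $\mathbb Ef(Y_\theta)$ is bounded in $\theta$. Since $\int f\,d\xi=1$, we have $\mathbb E\log f(Y_\theta)\le H(Y_\theta)$.

For differential entropies, the Shannon–Stam inequality states that $h(Y_\theta)\ge h(Y)\cos^2\theta+h(G)\sin^2\theta$ (see Dembo, Cover and Thomas, 1991). Second moments combine with the same coefficients, so $H(Y_\theta)\le H(Y)\cos^2\theta$. As $\int\cos^2\theta\,d\omega_\rho=(1+\rho^2)/2$, we obtain

$$\frac{1-\rho^2}2H(Y)\le2qm\log\frac2{1+\rho}.$$

Dividing by $1-\rho$ and letting $\rho\to1$ gives $H(Y)\le qm$. Hence

$$\frac d{dq}\log\|P\|_q=\frac{H(Y)}{q^2}\le\frac mq,$$

and it remains to integrate in $q$.

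*Spherical distribution.* Regard $P$ as a function on the sphere and fix a point $x$ with $P(x)\ne0$. Let $y$ be a uniform unit vector orthogonal to $x$. Independently, let $\theta$ have density $c|\sin\theta|^{k-1}/(2\pi)$ on $[0,2\pi)$, where necessarily $c\ge1$. Then $x\cos\theta+y\sin\theta$ is uniform on the sphere.

For fixed $y$, put $U(\theta)=P(x\cos\theta+y\sin\theta)$. By (6),

$$\int\log|\sin\theta|\,d\omega_\rho=\log\frac{1-\rho^2}2,\qquad\int\log K_\rho\,d\omega_\rho=-\log(1-\rho^2).$$

Jensen's inequality and Lemma 3 yield

$$\int|U|^r|\sin\theta|^{k-1}\frac{d\theta}{2\pi}=\int\frac{|U|^r|\sin\theta|^{k-1}}{K_\rho}\,d\omega_\rho\ge2|P(x)|^r(1-\rho)^k\Big(\frac{1+\rho}2\Big)^{k+2\lambda}.$$

For $\rho=\lambda/(k+\lambda)$, the right side equals

$$2|P(x)|^r\Big(1+\frac\lambda k\Big)^{-k}\Big(1+\frac k{k+2\lambda}\Big)^{-(k+2\lambda)}\ge2|P(x)|^r\{e(1+\lambda/k)\}^{-k}.$$

Averaging over $y$ finishes the proof. □

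**Proof of Proposition 2.** Part (b) follows from Lemmas 2 and 4 with $q=\infty$. For (a), take $q=(1+\eta)r$ with $\eta>0$, and $C=e^{\eta\lambda}\ge(1+\eta)^\lambda$. Lemma 2 gives the bound $\exp\{-(1+\eta)(\lambda+\eta^{-1}\log2)\}$. Choose $\eta=\sqrt{(\log2)/\lambda}$. □

**Proof of Theorem 1.** *Lower bounds.* The lower bound in (4) is Proposition 2(a). It is at least $\frac14e^{-2\lambda}$. Put $x=\lambda/k$. If $x\le1$, then $e^{2x}\le1+7x$, which proves the lower bound in (3). If $x\ge1$, then $e(1+x)\le1+7x$, and we use Proposition 2(b).

*Upper bound in (3).* If $Q\in\mathcal P_d$ is nonzero and $s$ is a positive integer with $sd\le m$, then $Q^s$ is a nonzero element of $\mathcal P_m$. Together with (2), this gives

$$\mathcal M(X_m(T),r)\le\mathcal M(X_d(T),q)\qquad\text{whenever }sd\le m,\ 0<q\le sr. \tag{7}$$

Take $s=\lceil4/r\rceil\le5/r$ and $d=\lfloor m/s\rfloor$, so that $d+1>\lambda/5$. Products of two elements of $\mathcal P_d$ lie in $\mathcal P_{2d}$. By (7) and Proposition 1,

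$$\frac{\mathcal M(X_m(T),r)}N\le2R,\qquad R=\binom{2d+k}k\binom{d+k}k^{-2}=\prod_{i=1}^k\Big(1-\frac{d^2}{(d+i)^2}\Big). \tag{8}$$

If $k\le d$, put $z=d/k\ge1$. The reciprocal of each factor is then at least $1+z^2/(1+2z)\ge1+z/3$. If $k>d$, each of the first $d$ factors is at most $3/4$, so $R\le e^{-d/4}$. In both cases $R\le(1+d/(4k))^{-k}$. Finally,

$$\Big(1+\frac\lambda{20k}\Big)^k\le\Big(1+\frac{d+1}{4k}\Big)^k\le e^{1/4}\Big(1+\frac d{4k}\Big)^k,$$

and $2e^{1/4}<3$.

*Upper bound in (4).* Let $g$ be the empirical quantile function of the first coordinate $t^{(1)}$ of the design points, and let $a_j=g(j/4)$. Suppose that $a_2-a_1\le a_3-a_2$; the other case is symmetric. Put $h=(a_2-a_1)/2$ and $P(t)=(t^{(1)}-a_1-h)^m$.

The function $|g-a_1-h|^\lambda$ is at most $h^\lambda$ on $(\frac14,\frac12)$ and at least $(3h)^\lambda$ on $(\frac34,1)$. Let $F$ be its decreasing rearrangement. Put $J=\int_0^{1/4}F$ and $\delta=(1-3^{-\lambda})/8$. Then $\int_{3/4}^1F\le3^{-\lambda}J$, whence

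$$\int_0^{1/2}F-\int_{1/2}^1F\ge8\delta J.$$

Since $F\le4J$ on $(\frac14,1)$, moving the dividing point from $\frac12$ to $\frac12-\delta$ reduces the left side by at most $8\delta J$. By the remark at the start of this section, $\mathcal M(X_m(T),r)\le\lceil(\frac12-\delta)N\rceil$. □

We turn to one factor, where $p=m+1$.

**Lemma 5.** *Let $t_1\le\dots\le t_N$ and $w_n>0$. Put $t(u)=t_n$ and $w(u)=w_n$ on $(n-1,n]$. There is a partition of $[0,N]$ into consecutive, possibly degenerate, intervals $I_0,\dots,I_p$ with the following properties.*

*(i) For each $j$, some nonzero $P_j\in\mathcal P_m$ satisfies $\int_{I_j}|P_j(t(u))|w(u)\,du=\frac12\int_0^N|P_j(t(u))|w(u)\,du$.*

*(ii) The intervals with even index together carry half of $\int_0^Nw$.*

*Proof.* First replace $t(u)$ by the strictly increasing function $g(u)=t(u)+\delta u$, with $\delta>0$. By the theorem of Hobby and Rice (1965), for any $p$ integrable functions on an interval there is a function with values $\pm1$ and at most $p$ sign changes that is orthogonal to all of them. So there is such a function $\sigma$, with sign changes at $u_1<\dots<u_l$ and $l\le p$, satisfying

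$$\int_0^N\sigma(u)P(g(u))w(u)\,du=0\qquad\text{for all }P\in\mathcal P_m. \tag{9}$$

If $l<p$, the polynomial $\prod_i(t-g(u_i))$ contradicts (9). Hence $l=p$.

Let $I_0,\dots,I_p$ be the intervals on which $\sigma$ is constant. Let $P_j(t)$ be the product of the factors $t-g(u_i)$ over those $u_i$ that are not endpoints of $I_j$. Its degree is at most $m$. The function $\sigma(u)P_j(g(u))$ has one sign on $I_j$ and the opposite sign outside, apart from finitely many points. So (9) gives (i) for $g$. With $P=1$ it gives (ii).

Now normalize the coefficient vectors of the $P_j$ to length 1. Let $\delta\to0$ along a sequence for which these vectors and the $u_i$ converge. □

**Proof of Theorem 2.** *Upper bound.* Apply Lemma 5 with $w=1$. There are $\lfloor p/2\rfloor+1=L/2$ intervals with even index, and their total length is $N/2$. One of them has length at most $N/L$. By (i) and the remark at the start of this section, $\mathcal M(X_m(T),1)\le\lceil N/L\rceil$.

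*Lower bound.* Consider $m+2$ distinct points $s_0,\dots,s_{m+1}$ with $N_i\ge M$ observations at $s_i$. For a nonzero $P\in\mathcal P_m$, put $v_i=|P(s_i)|$, and let $v_j>0$ be the largest of these values. No set of fewer than $M$ observations is dominant if

$$\sum_iN_iv_i>2(M-1)v_j. \tag{10}$$

This condition persists when the $N_i$ are increased.

The divided difference of order $m+1$ annihilates $P$. Hence, if $c_i$ is a positive constant multiple of $\prod_{l\ne i}|s_i-s_l|^{-1}$, then

$$c_jv_j\le\sum_{i\ne j}c_iv_i\qquad\text{for every }j. \tag{11}$$

If the $c_i$ are normalized by $\max_ic_i=1$, it follows that

$$\sum_iN_iv_i\ge(N_j+Mc_j)v_j. \tag{12}$$

For design (a), the normalized coefficients are $\frac12,1,\dots,1,\frac12$. Indeed, with these values, $\sum_i(-1)^ic_i\cos\frac{li\pi}{m+1}=0$ for $l=0,\dots,m$, and the linear relation among the $P(s_i)$ is unique up to a factor. Thus $N_j+Mc_j\ge2M-\frac12$ for all $j$, and (10) holds. The design has at most $(m+3)M$ observations.

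For design (b), $\prod_{l\ne i}|s_i-s_l|=\delta(1+o(1))$ for every $i$ as $\delta\to0$. So all normalized $c_i$ tend to 1, and (12) gives (10) for small $\delta$. The design has $(m+2)M$ observations.

If $N\ge L$, take $M=\lfloor N/L\rfloor$, use (a) for odd $m$ and (b) for even $m$, and add replicates to reach size $N$. If $N<L$, the lower bound is trivial. □

**Proof of Corollary 1.** The lower bound is Proposition 2(b). For the upper bound, let $s=\lceil1/r\rceil\le2/r$ and $d=\lfloor m/s\rfloor$, so that $d+1>\lambda/2$. If $d\ge1$, then (7) and Theorem 2 give $b(1,m,r)\le1/(d+2)$. If $d=0$, the same bound follows from (4). □

**Proof of Theorem 3.** The lower bound follows from (4). For the upper bound, fix $\eta\in(0,1)$ and put

$$s=\lceil1/r\rceil,\qquad q=sr\in[1,2),\qquad d=\lfloor m/s\rfloor .$$

Then $qd>\lambda-2$, so $d\to\infty$ uniformly as $\lambda\to\infty$.

*A concentrated polynomial in one normal variable.* Let $h_d$ be the Hermite polynomial of degree $d$, orthonormal for the standard normal distribution. Put $F_d(x)=(2\pi)^{-1/4}h_d(x)e^{-x^2/4}$. Then $\int F_d^2=1$, and $|F_d|\le1$ by Cramér's inequality (Abramowitz and Stegun, 1964, formula 22.14.17).

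The recurrence $xh_d=\sqrt{d+1}\,h_{d+1}+\sqrt d\,h_{d-1}$ shows that $\int x^{2j}F_d^2\,dx\sim\binom{2j}jd^j$ for each fixed $j$. Odd moments vanish. Thus, under the density $F_d^2$, the variable $x/(2\sqrt d)$ converges in distribution to the arcsine law on $[-1,1]$. Consequently, there is $c_\eta>0$ such that

$$\int_{x^2>4d(1-\eta)}F_d^2\,dx\ge c_\eta\qquad\text{for all large }d.$$

Define positive numbers $\kappa$, $z_1$ and $\tau$ by

$$\kappa^2=\frac{2(1+\eta)}q\in(1,4),\qquad z_1^2=\frac{4d(1-\eta)}{\kappa^2},\qquad\tau^2=(1-\eta)z_1^2.$$

The function $|h_d(\kappa z)|^qe^{-z^2/2}$ is a constant multiple of $|F_d(\kappa z)|^qe^{\eta z^2/2}$. The integral of the latter over $|z|\le\tau$ is at most $2z_1e^{\eta(1-\eta)z_1^2/2}$. Since $|F_d|^q\ge F_d^2$, its integral over $|z|>z_1$ is at least $\frac12c_\eta e^{\eta z_1^2/2}$. The second quantity exceeds the first once $\lambda$ is larger than a number depending only on $\eta$.

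For such $\lambda$, the even function

$$g(z)=|h_d(\kappa z)|^q\big(1_{\{|z|>\tau\}}-1_{\{|z|\le\tau\}}\big)$$

satisfies $\mu=\mathbb Eg(Z)>0$, where $Z$ is standard normal. Let $V=\operatorname{Var}g(Z)$. Neither $\mu$ nor $V$ depends on $k$.

*Transfer to an arbitrary design.* Put $x(t)=(1,t^T)^T\in\mathbb R^{k+1}$ and $x_n=x(t_n)$. We may assume that these vectors span $\mathbb R^{k+1}$. Apply Lemma 1 with exponent $qd$. For $\beta\in\mathbb R^{k+1}$, define

$$Q_\beta(t)=\|Ax(t)\|^d\,h_d\Big(\kappa\frac{\beta^TAx(t)}{\|Ax(t)\|}\Big).$$

Only powers of the same parity as $d$ occur in $h_d$, so $Q_\beta\in\mathcal P_d$. Moreover,

$$|Q_\beta(t_n)|^q=\nu_n|h_d(\kappa\beta^Tu_n)|^q.$$

Let $\beta$ be standard normal, and put

$$S=\sum_n\nu_ng(\beta^Tu_n),\qquad E=\{n:|\beta^Tu_n|>\tau\}.$$

If $S>0$, then $Q_\beta\ne0$ and $E$ is dominant for $|Q_\beta(t_n)|^q$.

We have $\mathbb ES=\mu$. Since $g$ is even, the Hermite expansion of $g-\mu$ begins in degree at least 2. Hence the covariance of $g(\beta^Tu_i)$ and $g(\beta^Tu_j)$ is at most $(u_i^Tu_j)^2V$. By (5), $\operatorname{Var}S\le V/(k+1)$. Therefore $S>0$ with probability greater than $1/2$ whenever $k+1>2V/\mu^2$.

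Also $\mathbb E\operatorname{card}E\le Ne^{-\tau^2/2}$, so $\operatorname{card}E\le2Ne^{-\tau^2/2}$ with probability at least $1/2$. Some $\beta$ has both properties. By (7),

$$b(\infty,m,r)\le2e^{-\tau^2/2}\le2\exp\Big\{-\frac{(1-\eta)^2}{1+\eta}(\lambda-2)\Big\}.$$

Since $\eta$ was arbitrary, the theorem follows. □

**Proof of Proposition 3.** One of the $m+2$ intervals in Lemma 5 has length at most $N/(m+2)$, which gives the upper bound.

For the lower bound, let $M=\lfloor N/(m+2)\rfloor\ge1$. Take any $m+2$ distinct points $s_i$ with $N_i\ge M$ observations each, and give the observations at $s_i$ the weight $c_i$. By (11), $\sum_iN_ic_iv_i\ge2M\max_jc_jv_j$. So no set of fewer than $M$ observations is dominant. □

**Proof of Proposition 4.** For the lower bound, take $p$ points on which $\mathcal P_m$ interpolates uniquely, with at least $\lfloor N/p\rfloor$ observations at each. The largest value of $|P(t_n)|$ then occurs at least $\lfloor N/p\rfloor$ times. Hence a dominant set has at least $\lfloor N/p\rfloor/2$ elements.

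For the upper bound, use (8) with $r=1$ and $d=\lfloor m/4\rfloor$. From $\binom{d+k}k=\prod_{i=1}^k(d+i)/i$ we get

$$\binom{2d+k}k\le2^k\binom{d+k}k,\qquad p\le\binom{4d+3+k}k\le4^k\binom{d+k}k .$$

Thus $2R\le2\cdot8^k/p$. □

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions.* National Bureau of Standards, Washington.

Benyamini, Y., Kroó, A. and Pinkus, A. (2012). $L^1$-approximation and finding solutions with small support. *Constr. Approx.* **36**, 399–431.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory* **37**, 1501–1518.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. In: *Proc. 39th ACM Symposium on Theory of Computing*, 85–94.

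Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.* **87**, 143–148.

Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* **16**, 665–670.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* **63**, 207–212.

Malykhin, Yu. V. and Ryutin, K. S. (2013). On the concentration of measure and the $L^1$-norm. *J. Approx. Theory* **175**, 77–82.

Máté, A. and Nevai, P. G. (1980). Bernstein's inequality in $L^p$ for $0<p<1$ and $(C,1)$ bounds for orthogonal polynomials. *Ann. of Math.* **111**, 145–154.

McMullen, P. and Shephard, G. C. (1968). Diagrams for centrally symmetric polytopes. *Mathematika* **15**, 123–138.

Mizera, I. and Müller, Ch. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* **27**, 1164–1177. (Results are quoted from the preprint version.)

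Nakatsukasa, Y. and Townsend, A. (2021). Error localization of best $L_1$ polynomial approximants. *SIAM J. Numer. Anal.* **59**; arXiv:1902.02664.

Pinkus, A. (1989). *On $L^1$-Approximation.* Cambridge University Press, Cambridge.

Rivlin, T. J. (1960). On the maximum modulus of polynomials. *Amer. Math. Monthly* **67**, 251–253.

Schneider, R. (1975). Neighbourliness of centrally symmetric polytopes in high dimensions. *Mathematika* **22**, 176–181.

Wang, M., Xu, W. and Tang, A. (2010). The limits of error correction with $l_p$ decoding. arXiv:1006.0277.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* **20**, 397–399.
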